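# CONDITIONAL LOWER BOUNDS ON THE RUNNING-TIME TAILS OF UNBIASED GRADIENT ESTIMATORS FOR ENERGY-BASED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unbiased contrastive divergence (UCD) obtains an exactly unbiased gradient by running Markov chains for a random time with a geometric tail. We ask whether another estimator, free to compute anything from the model parameters, can have a much lighter tail. We study restricted Boltzmann machines with bounded degree and arbitrarily small weights, and we count bit operations on rational inputs and outputs. On inputs of length $L$, a version of UCD exceeds $t\cdot\mathrm{poly}(L)$ steps with probability at most $2^{-t}$. We prove that no unbiased estimator, whatever its variance, improves this to $2^{-2^{t^\gamma}}$ for any $\gamma>0$, unless the counting hierarchy collapses to $\mathsf P^{\#\mathsf P}$. Under an exponential-time strengthening of this assumption, which we formulate, even $2^{-t^C}$ is unattainable for some constant $C$. The geometric tail is then optimal up to a power of $t$. Both results follow from lower bounds for estimators with a fixed budget and a nonzero bias.

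## 1 INTRODUCTION

The log-likelihood gradient of an energy-based model contains an expectation under the model distribution. Contrastive divergence (CD, Hinton, 2002) approximates it with $k$ Gibbs sweeps, so its cost is fixed and its output is biased. Qiu et al. (2020), building on Glynn & Rhee (2014) and Jacob et al. (2020), removed the bias by running two coupled chains until they meet. The proof of their Theorem 1 shows that the meeting time of this UCD algorithm has a geometric tail.

That tail determines how long a batch of parallel chains waits for its slowest member. It also controls the bias that returns when the chains are cut off at the maximum stopping time $T_{\max}$ of their Algorithm 1. It is therefore natural to ask how much lighter the tail could be. In numerical analysis, geometric convergence can often be replaced by the doubly exponential convergence of Newton's method. Could something similar hold for debiasing?

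Two familiar kinds of lower bound do not answer this question. Query lower bounds do not apply, because an algorithm can read every weight of a restricted Boltzmann machine (RBM). Hardness of approximation does not apply when the weights are small, because the gradient is then easy to approximate. Even the $\#\mathsf P$-hardness of exact evaluation is insufficient: the normalizing constant is $\#\mathsf P$-hard, yet one importance sample estimates it without bias in a fixed time.

In this article we show that a very light tail would make two nested levels of counting nearly as easy as one. Our contributions are the following.

- We give an unconditional reduction from two-level counting to one-level counting that uses any sufficiently accurate fixed-budget gradient estimator for weakly coupled RBMs (Theorem 3).
- In the bit model, we deduce that bias $\varepsilon$ cannot be reached in time $\mathrm{poly}(L,\log\log(1/\varepsilon))$, and that unbiased estimators cannot have doubly exponential tails, unless the counting hierarchy collapses. Under our exponential-time assumption, the $\log(1/\varepsilon)$ cost of CD and the geometric tail of UCD are both optimal up to a power (Theorems 1 and 2).
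- For the larger class of models specified by arithmetic programs, we rule out doubly exponential bias decay even when exact arithmetic has unit cost, unless the counting hierarchy collapses to a finite level (Theorem 4).

## 2 A BRIEF REVIEW OF UNBIASED CONTRASTIVE DIVERGENCE

### 2.1 The Estimator

An RBM with parameters $\theta=(W,b,c)$ is the distribution

$$p(v,h;\theta)=Z(\theta)^{-1}\exp(v^{\mathrm T}b+v^{\mathrm T}Wh+h^{\mathrm T}c),\qquad v\in\{0,1\}^m,\ h\in\{0,1\}^n .$$

Let $\mu(\theta)$ be the probability that $v_1=1$. The log-likelihood of an observation $v$ has derivative $v_1-\mu(\theta)$ with respect to $b_1$. Every gradient estimator therefore gives an estimator of $\mu(\theta)$, and we state the lower bounds for $\mu$.

UCD runs two Gibbs chains $\{\xi_t\}$ and $\{\eta_t\}$ from the same initial state. They are coupled so that $\xi_t=\eta_{t-1}$ from a random time $\tau$ onward. The model expectation of a function $f$ is estimated by

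$$f(\xi_1)+\sum_{t=2}^{\tau-1}\{f(\xi_t)-f(\eta_{t-1})\}. \tag{1}$$

### 2.2 The Computational Model

We call $\exp(W_{ij})$, $\exp(b_i)$ and $\exp(c_j)$ the *factors* of the RBM. Fix a rational $\alpha\in(0,1/8]$, as small as desired. Let $\mathcal R_\alpha$ be the class of RBMs in which every unit has at most 16 neighbors and every factor is a rational number in $[1,1+\alpha]$. The input lists the factors as binary fractions, and $L\ge2$ denotes its length. Logarithms are to base 2, and implicit constants may depend on $\alpha$.

An *algorithm* is a multitape Turing machine that may write down any rational $p\in[0,1]$ and receive an independent Bernoulli$(p)$ bit. It outputs a fraction with binary numerator and denominator. Allowing arbitrary rational coins and outputs removes the trivial obstruction caused by rounding. For example, a model with independent units is handled exactly in polynomial time. Also, the mean of a $T$-step algorithm can have a denominator with exponentially many digits, since different runs can use different denominators.

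An algorithm with running time $\mathsf T$ has *tail exponent* $\Phi$ if there are constants $a,t_0$ such that, on every input,

$$P(\mathsf T>L^a t)\le 2^{-\Phi(t)}\qquad\text{for all integers }t\ge t_0. \tag{2}$$

The following benchmark is a standard contraction argument; see Tosh (2016).

**Proposition 1.** *On $\mathcal R_\alpha$, UCD with common random numbers in all Bernoulli updates is unbiased, has variance $O(\log^2(2n))$ per coordinate, and has tail exponent $\Phi(t)=t$. CD reaches bias $2^{-N}$ in $\mathrm{poly}(L)\cdot N$ steps.*

## 3 THE LOWER BOUNDS

### 3.1 Two-Level Counting

The problem TwoCount takes a Boolean circuit $\Gamma(y,z)$ with $s$ inputs and gates in total, together with an integer $0\le\kappa\le2^{|z|}$. It asks for

$$M=\#\big\{y:\ \#\{z:\Gamma(y,z)=1\}\ge\kappa\big\}. \tag{3}$$

The counting hierarchy $\mathsf{CH}$ is the union of $\mathsf{PP},\mathsf{PP}^{\mathsf{PP}},\dots$ Each level is obtained from the previous one by a threshold on the number of witnesses (Wagner, 1986; Torán, 1991). In particular, TwoCount is hard for $\mathsf{PP}^{\mathsf{PP}}$. We consider deterministic algorithms for it that have a #SAT oracle and are charged for writing their queries.

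**Assumption 1.** *(No collapse) $\mathsf{CH}\ne\mathsf P^{\#\mathsf P}$.*

**Assumption 2.** *(Exponential version) There is $\gamma_0>0$ such that TwoCount cannot be solved in time $O(2^{\gamma_0s})$ with a #SAT oracle.*

Assumption 1 follows from the usual conjecture that the counting hierarchy is infinite. Assumption 2 strengthens it in the way that the exponential time hypothesis strengthens $\mathsf P\neq\mathsf{NP}$. We formulate it here and do not know how to derive it from an established conjecture. Some assumption is needed: if $\#\mathsf P$ functions were computable in polynomial time, so would be $\mu$.

### 3.2 Main Results

The first theorem concerns algorithms that, like CD, have a fixed budget. They receive $\theta\in\mathcal R_\alpha$ and an integer $N\ge2$ in binary, and must output $G$ with

$$|\mathbb E(G)-\mu(\theta)|\le2^{-N}. \tag{4}$$

There is no condition on the variance of $G$.

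**Theorem 1.** *(a) Under Assumption 1, no algorithm satisfies (4) and always stops within $\mathrm{poly}(L,\log N)$ steps.*

*(b) Under Assumption 2, there is $\delta>0$ such that no algorithm satisfies (4) and always stops within $\mathrm{poly}(L)\cdot N^\delta$ steps.*

The second concerns algorithms that, like UCD, stop at a random time.

**Theorem 2.** *(a) Under Assumption 1, no unbiased estimator of $\mu$ on $\mathcal R_\alpha$ has tail exponent $2^{t^\gamma}$ for any $\gamma>0$.*

*(b) Under Assumption 2, there is an integer $C$ such that no unbiased estimator of $\mu$ on $\mathcal R_\alpha$ has tail exponent $t^C$.*

A special case of (a) is that, under Assumption 1, no redesign of UCD stays unbiased with a polynomial cap on its running time. Theorem 2 also applies to neighboring tasks.

**Corollary 1.** *Both parts of Theorem 2 hold, under their respective assumptions, for perfect samplers and for unbiased estimators of $1/Z(\theta)$ on $\mathcal R_\alpha$.*

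**Corollary 2.** *Under Assumption 2, no unbiased estimator of $\mu$ has the following property: for all $\theta\in\mathcal R_\alpha$ and $R\ge2$, the slowest of $R$ independent runs ends within $\mathrm{poly}(L)(\log R)^{1/C}$ steps with probability at least $1/2$.*

By Proposition 1, UCD has this property with $\log R$ in place of $(\log R)^{1/C}$.

### 3.3 The Reduction

The reduction has three ingredients. Write $x=\exp(b_1)$ and $Z=Z_0+xZ_1$, where $Z_0$ and $Z_1$ do not depend on $x$. Call $r(\theta)=Z_0/Z_1$ the *odds* of $\theta$, so that

$$\mu(\theta)=\frac{x}{x+r(\theta)}. \tag{5}$$

Let $Q_B$ be the set of positive rationals whose reduced numerator and denominator are at most $2^B$.

First, exact odds determine the inner count in (3). We use the block interpolation of Curticapean (2018) to keep the odds short.

**Lemma 1.** *Given a circuit of size $O(s)$ and an integer $1\le d\le s$, one can list $J\le s(2d)^{O(s/d)}$ RBMs in $\mathcal R_\alpha$ whose odds determine the number of satisfying assignments. Each RBM has description length $O(s\log 2s)$ and odds in $Q_B$, where $B=O(s\log 2d)$. Producing the list and recovering the count take time $(sJ)^{O(1)}$. The recovery procedure obeys this time bound on every tuple in $Q_B^J$.*

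Second, a guess for the odds can be checked by one marginal probability. The check is a congruence between rationals with odd denominators. Such rationals form a ring, so the congruences can be added and multiplied.

**Lemma 2.** *Given $s$, $B$ and $\rho\in Q_B$, one can compute in time $(B+s)^{O(1)}$ a rational $x_\rho\in[1,1+\alpha]$ with $O(B+s)$ bits such that, for all $r\in Q_B$,*

$$\frac{x_\rho+\rho}{x_\rho+r}\equiv\mathbf 1\{r=\rho\}\pmod{2^{s+1}}. \tag{6}$$

*The reduced denominator of the left side is odd and at most $2^H$, where $H=O(B+s)$ depends only on $B$ and $s$.*

The point $x_\rho$ is close to 1 as a real number, so the RBM remains weakly coupled. In the 2-adic metric it is close to $-\rho$, the guessed pole of (5).

Summing products of these checks over all $y$ and all guesses gives a rational $S\equiv M\pmod{2^{s+1}}$. A biased estimator provides only a real approximation to $S$, and real approximation does not preserve congruences. The third lemma overcomes this using the fact that the denominator of $S$ has only small prime factors.

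**Lemma 3.** *Let $s<U$ and $2\le H\le U$. Let a Boolean circuit of size at most $U$ map each input string $\omega$ to a fraction $F(\omega)$ whose numerator and denominator have at most $U$ bits, and put $\tilde S=\sum_\omega F(\omega)$. Suppose that $S$ is a rational whose denominator is a product of odd primes below $2^H$, each with multiplicity at most $U$, and that*

$$|\tilde S-S|\le2^{-U2^{H+2}}.$$

*Then $S\bmod 2^{s+1}$ can be computed from the circuit and $s,H,U$ in time $U^{O(1)}$ with one #SAT query.*

The running time is polynomial in $U$, although the hypothesis concerns more than $2^H$ digits of $\tilde S$. Together the lemmas give the following unconditional statement.

**Theorem 3.** *There is a constant $A\ge1$, depending only on $\alpha$, such that the following holds for every algorithm and all sufficiently large $s$. Let $1\le d\le s$, and let $N$ and $T\ge\log N$ be integers with*

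$$\log N\ge A\,(s\log2d+\log T). \tag{7}$$

*Suppose that, for this $N$ and all $\theta\in\mathcal R_\alpha$ with $L\le s^2$, the algorithm satisfies (4) and stops within $T$ steps. Then a single oracle procedure, given $d,N,T$, solves TwoCount on circuits of size $s$ in time $\{sT(2d)^{s/d}\}^A$ with one #SAT query.*

## 4 GENERAL MODELS WITH UNIT-COST ARITHMETIC

Newton's method produces exponentially many digits in few arithmetic operations, and the bit model charges for every digit. For general energy-based models we can remove this charge.

An *arithmetic algorithm* also has registers holding exact rationals. Starting from 0 and 1, it performs $+,-,\times,\div$ and sign tests at unit cost. It may toss a coin whose bias is stored in a register.

An *arithmetic model* has one visible bit $v$, a latent bit string $h$, and an unnormalized probability $w(v,h)\in[1,1+\alpha]$ computed by a deterministic arithmetic program. Its length $L$ includes the program, and also the number of units and the program's time bound in unary. Again $\mu=P(v=1)$. Rejection sampling gives an unbiased estimator with a geometric tail.

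**Theorem 4.** *Suppose that $\mathsf{CH}$ does not collapse to a finite level. Then no arithmetic algorithm satisfies (4) on all arithmetic models within $\mathrm{poly}(L,\log N)$ operations. Moreover, no unbiased arithmetic estimator for these models with $\mathbb E(G^2)\le2^{\mathrm{poly}(L)}$ has tail exponent $2^{t^\gamma}$ for any $\gamma>0$.*

## 5 RELATED WORK

Long & Servedio (2010) showed that RBMs are hard to simulate approximately. Their result needs large weights and says nothing about $\mathcal R_\alpha$. Taniguchi et al. (2023) observed exponentially growing meeting times for a particular Gibbs coupling. In the positive direction, Göbel et al. (2024) converted rapidly mixing chains into perfect samplers that run in polynomial time in expectation and with high probability. Corollary 1 conditionally limits how high that probability can be. Wang et al. (2024) compared the parallel completion times of biased and unbiased methods, which is the quantity in Corollary 2.

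The earlier impossibility results for unbiased simulation that we know restrict access to the target. They include stationarity detection (Asmussen et al., 1992), the link between geometric tails and analyticity for Bernoulli factories (Nacu & Peres, 2005), and nonnegative unbiased estimation (Jacob & Thiery, 2015). Our estimators receive the entire model. We know of no published tail lower bound in this setting for rapidly mixing models, apart from those caused by rounding.

Several tools are borrowed. Representing a predicate modulo a large power of two, so that it survives an outer sum, is the idea of Toda (1991). Green et al. (1995) abstracted it as the class AmpMP. Thierauf et al. (1994) related the closure of counting functions under division to collapses of complexity classes. The use of central binomial coefficients to collect primes goes back to Chebyshev, and their computation modulo prime powers is treated by Granville (1997). Theorem 4 relies on Allender et al. (2009). The steps specific to this article are the test (6), which stays inside the weakly coupled class, and Lemma 3, which makes the argument tolerate bias and hence apply to tails.

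## 6 DISCUSSION

Under Assumption 2, no method in the bit model improves the tail exponent of UCD from $t$ to an arbitrary power of $t$, even on RBMs that mix in logarithmic time. Under Assumption 1 alone, the bound is much weaker and excludes only doubly exponential tails.

Several limits remain. The constant $C$ depends on $\gamma_0$, and we do not know whether tail exponent $t^2$ is attainable. The bounds are asymptotic and involve probabilities far smaller than those seen in a training run. Neither computational model includes exact transcendental functions or arithmetic on continuous random variables. Finally, we have not proved Theorem 4 for RBMs.

## A PROOF OF THEOREMS

### A.1 Proposition 1

All conditional probabilities are rational. To couple Bernoulli$(p)$ and Bernoulli$(p')$ with $p\le p'<1$, draw the first. Set the second to 1 if the first is 1, and otherwise draw it with probability $(p'-p)/(1-p)$. This has the same law as using a common uniform variable.

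The sigmoid is $1/4$-Lipschitz and $|W_{ij}|\le\alpha$. Each layer update therefore multiplies the expected number of disagreements by at most $16\alpha/4\le1/2$. Once the visible layers agree, so do the hidden layers drawn from them. Hence $P(\tau>t)\le8n4^{-t}$.

For $f$ equal to $v_i$, $h_j$ or $v_ih_j$, all partial sums in (1) are bounded by $\tau$ in absolute value. Their expectations telescope to $\mathbb Ef(\xi_t)$, so dominated convergence gives unbiasedness. The variance is at most $\mathbb E(\tau^2)=O(\log^2(2n))$. With unary counters for the running sums, the total cost is $\mathrm{poly}(L)\tau$, which gives (2) with $\Phi(t)=t$.

Coupling with a stationary chain in the same way bounds the bias after $k$ sweeps by $2n4^{-k}$. ∎

### A.2 Lemma 1

With a constant-factor increase in size, assume that the circuit consists of NAND gates and that each wire feeds at most two gates. We first construct a formal RBM whose factors may be negative or large.

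Create a visible unit with factor 1 for each wire. For a gate with inputs $u,u'$ and output $o$, add a slack visible unit $u''$ with factor 1, and put

$$\sigma=u+u'+2o-u''\in\{-1,\dots,4\}.$$

The equation $\sigma=2$ has exactly one solution $u''$ when $o=\mathrm{NAND}(u,u')$, and none otherwise.

For each $j\in\{-1,0,1,3,4\}$, add a hidden unit with factor $-2^{-j}$. Join it to $u,u',o,u''$ with edge factors $2,2,4,1/2$, merging the first two edges if $u$ and $u'$ are the same wire. Summing out these five units gives $\prod_j(1-2^{\sigma-j})$. This equals $-63/8$ when $\sigma=2$, and zero otherwise.

Finally, join one hidden unit with factor $-1$ to the circuit's output $o^*$ with edge factor 2. It contributes $1-2^{o^*}=-o^*$. All degrees are at most 16. The formal normalizing constant is the number of satisfying assignments times $-(-63/8)^{\#\text{gates}}$.

There are $O(s)$ factors, with values in a fixed finite set, and $Z$ is affine in each. Partition them into $O(s/d)$ blocks, each containing at most $d$ factors of the same value. Replace all factors in a block by one variable. Then $Z$ has degree at most $d$ in each variable. Tensor-product Lagrange interpolation recovers the formal value from the grid on which each variable ranges over

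$$\{1+i/D:0\le i\le d\},\qquad D=d\lceil1/\alpha\rceil .$$

The grid has $(2d)^{O(s/d)}$ points, and each is an RBM in $\mathcal R_\alpha$.

For such an RBM, $Z=(1+x/r)Z_0$, and $Z_0$ is the normalizing constant after $v_1$ is deleted. Delete the visible units one at a time, and list all the RBMs encountered that still have a visible unit. When none remains, the normalizing constant is $\prod_j\{1+\exp(c_j)\}$. The listed odds thus determine every grid value.

Multiplying $Z_0$ and $Z_1$ by a common power $D^{O(s)}$ gives positive integers of size $(2D)^{O(s)}$. This proves the bound on $B$. For any proposed odds in $Q_B$, the recovery formula is a sum of at most $J$ rationals with $s^{O(1)}$ bits each, which proves the time bound. ∎

### A.3 Lemma 2

Let $\nu(\cdot)$ be the exponent of 2 in a nonzero rational. Fix an integer $\beta_0$ with $(2/3)^{\beta_0}\le\alpha$, and set

$$\beta=2B+s+1+\beta_0,\qquad j=\lceil(1+\rho)(3/2)^\beta\rceil,\qquad x_\rho=-\rho+j(2/3)^\beta .$$

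Then $x_\rho\in[1,1+\alpha]$ and $\nu(x_\rho+\rho)\ge\beta$. If $r=\rho$, the ratio in (6) equals 1.

Otherwise write $r=u/w$ and $\rho=u'/w'$ in lowest terms. Since $0<|uw'-u'w|\le4^B$, we have $\nu(r-\rho)\le2B<\beta$. Therefore

$$\nu(x_\rho+r)=\nu\big((x_\rho+\rho)+(r-\rho)\big)=\nu(r-\rho)\le2B .$$

The ratio has valuation at least $\beta-2B\ge s+1$. So its reduced denominator is odd, and (6) holds.

That denominator divides the positive integer $3^\beta ww'(x_\rho+r)$, which is at most $2^H$ for $H=2\beta+3B+1$. ∎

### A.4 Lemma 3

We construct an odd integer $\Lambda$ that clears the denominator of $S$. It has exponentially many digits, so we work with it only through congruences.

**The multiplier.** Let $O_i$ be the product of the odd positive integers below $2^i$. From $(2^i)!=2^{2^i-1}O_1\cdots O_i$ we obtain

$$\lambda_i:=\frac12\binom{2^{i+1}}{2^i}=\frac{O_{i+1}}{O_1\cdots O_i}. \tag{8}$$

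Thus $\lambda_i$ is an odd integer, is at most $2^{2^{i+1}}$, and is divisible by every prime in $(2^i,2^{i+1})$. Put

$$\Lambda=(\lambda_1\cdots\lambda_{H-1})^U\le2^{U2^{H+1}}.$$

Then $p^U$ divides $\Lambda$ for every odd prime $p<2^H$. Consequently,

$$\Lambda S\in\mathbb Z,\qquad|\Lambda\tilde S-\Lambda S|\le1/8. \tag{9}$$

**Partial fractions.** Write $F(\omega)/2^{s+1}=u/q$ in lowest terms. For a prime power $p^e$ exactly dividing $q$, let $u_{\omega,p}=u\,(q/p^e)^{-1}\bmod p^e$. Both $e$ and $u_{\omega,p}$ can be computed from $(\omega,p)$ without factoring $q$. The Chinese remainder theorem gives

$$\frac{\Lambda\tilde S}{2^{s+1}}\equiv\sum_\omega\sum_{p\mid q}\frac{\Lambda\,u_{\omega,p}}{p^e}\pmod 1. \tag{10}$$

Modulo 1, each term depends on $\Lambda$ only through $\Lambda\bmod p^e$. There are three cases.

*Odd $p<2^H$.* Here $e\le U$, so the term is an integer and can be dropped.

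*$p=2$.* Here $e\le2U$, and we compute $\Lambda\bmod2^{2U}$ directly. Define $P_i(X)=\prod(j+2X)$, with the product over odd positive $j<2^i$. Then

$$P_1(X)=1+2X,\qquad P_{i+1}(X)=P_i(X)\,P_i(X+2^{i-1}),\qquad O_i=P_i(0).$$

The coefficient of $X^l$ in $P_i$ is divisible by $2^l$. Modulo $2^{2U}$, every $P_i$ therefore has degree below $2U$, and the recursion up to $i=H$ takes time $U^{O(1)}$. All $O_i$ are odd, so (8) yields $\Lambda\bmod2^{2U}$.

*$p>2^H$.* For $1\le j<p$, let $\zeta_j=j^{p^{e-1}}\bmod p^e$. These elements form the cyclic subgroup of order $p-1$ in $(\mathbb Z/p^e\mathbb Z)^\times$, and $\zeta_j\equiv j\pmod p$.

If $0<|l|<p-1$, some element $\zeta$ of this subgroup makes $\zeta^l-1$ a unit. Multiplication by $\zeta$ permutes the subgroup, so $\sum_j\zeta_j^l\equiv0\pmod{p^e}$. Now apply

$$(2+\zeta+\zeta^{-1})^K=\sum_{|l|\le K}\binom{2K}{K+l}\zeta^l$$

with $K=2^i\le2^{H-1}<p-1$. This gives

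$$\lambda_i\equiv\sum_{j=1}^{p-1}\{2(p-1)\}^{-1}(2+\zeta_j+\zeta_j^{-1})^{2^i}\pmod{p^e}.$$

Each summand is computable in time $U^{O(1)}$ by repeated squaring. Expanding the product that defines $\Lambda$ expresses $\Lambda\bmod p^e$ as a sum over $\{1,\dots,p-1\}^{U(H-1)}$, again with summands computable in time $U^{O(1)}$.

**The query.** Substitute the three cases into (10), and replace every resulting term by its fractional part. We obtain

$$\frac{\Lambda\tilde S}{2^{s+1}}\equiv\sum_{\iota\in\{0,1\}^V}\phi(\iota)\pmod1,\qquad V=U^{O(1)},$$

where $\phi(\iota)\in[0,1)$ is a rational computable in time $U^{O(1)}$. The index $\iota$ uniquely encodes $\omega$, a prime $p\le2^U$ dividing $q$, and, in the third case, a tuple. Invalid indices contribute zero. They can be recognized because primality is decidable in polynomial time.

One #SAT query counts the pairs $(\iota,l)$ with $l$ an integer satisfying $1\le l\le2^{V+s+4}\phi(\iota)$. This determines $\sum_\iota\phi(\iota)$ within $2^{-s-4}$, and hence $\Lambda\tilde S$ modulo $2^{s+1}$ within $1/8$.

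By (9), rounding to the nearest integer gives $\Lambda S\bmod2^{s+1}$. We already know the odd residue $\Lambda\bmod2^{s+1}$, and multiplying by its inverse gives $S\bmod2^{s+1}$. ∎

### A.5 Theorem 3

For each $y$, apply Lemma 1 to $\Gamma(y,\cdot)$, obtaining $\theta_{y,1},\dots,\theta_{y,J}$. By padding, we may use the same $J$ and $B$ for every $y$. For $\boldsymbol\rho\in Q_B^J$, let $\chi(y,\boldsymbol\rho)=1$ if the recovery procedure returns at least $\kappa$ on the proposed odds $\boldsymbol\rho$, and let it be 0 otherwise.

Let $\theta^\rho$ denote $\theta$ with $\exp(b_1)$ replaced by the number $x_\rho$ of Lemma 2. This RBM lies in $\mathcal R_\alpha$ and has the same odds as $\theta$. Its length is at most $s^2$ for large $s$. Define

$$S=\sum_y\sum_{\boldsymbol\rho\in Q_B^J}\chi(y,\boldsymbol\rho)\prod_{j=1}^J\Big(1+\frac{\rho_j}{x_{\rho_j}}\Big)\mu\big(\theta_{y,j}^{\rho_j}\big). \tag{11}$$

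By (5), the $j$-th factor is the ratio in (6) with $r=r(\theta_{y,j})$. Modulo $2^{s+1}$, only the correct tuple of odds survives for each $y$. Hence $S\equiv M\pmod{2^{s+1}}$. The denominator of $S$ contains only odd primes below $2^H$, each with multiplicity at most $JH$.

Define $\tilde S$ by replacing each $\mu$ in (11) with the mean output of the algorithm. These means have absolute value at most 2. Also $|Q_B|\le4^B$ and $1+\rho/x_\rho\le2^{B+1}$. Therefore

$$|\tilde S-S|\le2^s\,4^{BJ}\,2^{(B+1)J}\,J2^{J}\,2^{-N}\le2^{s+(3B+3)J-N}. \tag{12}$$

A mean output is a sum over records of coin outcomes, padded with zeros to length $T$. A possible record contributes its output times the product of its coin probabilities. Any other string contributes zero. Each contribution is computable by simulating at most $T$ steps.

Expanding (11) accordingly gives $\tilde S=\sum_\omega F(\omega)$, where $\omega$ encodes $y$, $\boldsymbol\rho$ and $J$ records. The function $F$ has an efficiently constructible circuit of size at most $U=(sJT)^{O(1)}$. The exponent here does not depend on the algorithm, whose description contributes only a constant factor that is absorbed for large $s$. Enlarge $U$ so that it bounds the output length and exceeds both $JH$ and $s+(3B+3)J$.

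By (12), Lemma 3 applies when $N\ge U2^{H+3}$. Since

$$H+3+\log U=O(s\log2d+\log T),$$

this follows from (7) for large enough $A$. We obtain $M\bmod2^{s+1}$, which equals $M$ because $0\le M\le2^s$. The time is $U^{O(1)}$, which is within the stated bound after increasing $A$. ∎

### A.6 Theorem 1

(a) Take $d=s$ and $N=2^{s^2}$. The supposed algorithm allows $T=s^{O(1)}$, so (7) holds for large $s$. Theorem 3 then solves TwoCount in polynomial time with a #SAT oracle. Thus $\mathsf{PP}^{\mathsf{PP}}\subseteq\mathsf P^{\#\mathsf P}=\mathsf P^{\mathsf{PP}}$.

If one level of $\mathsf{CH}$ lies in $\mathsf P^{\mathsf{PP}}$, the next lies in $\mathsf{PP}^{\mathsf{PP}}$. Induction gives $\mathsf{CH}=\mathsf P^{\#\mathsf P}$.

(b) Choose a constant $d$ with $A\log(2d)/d<\gamma_0/3$. Then choose a rational $\delta>0$ with

$$\delta\le\frac1{2A},\qquad3A^2\delta\log2d<\frac{\gamma_0}3 .$$

These choices do not depend on the supposed algorithm. Take $\log N=\lceil3As\log2d\rceil$ and $T=s^{O(1)}N^\delta$.

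The right side of (7) is at most $\frac56\log N+O(\log s)$, so (7) holds for large $s$. Theorem 3 solves TwoCount in time $s^{O(1)}2^{2\gamma_0s/3}$, contradicting Assumption 2. ∎

### A.7 Theorem 2 and Its Corollaries

Suppose that an unbiased estimator satisfies (2), where $\Phi$ is nondecreasing and $\Phi(t)\ge t^2$ for $t\ge t_0$. Its output is written in binary, so $|G|\le2^{\mathsf T}$.

Let $t_1\ge\max(t_0,8L^a)$. Stop the algorithm after $L^at_1$ steps, returning zero if it has not finished. The bias is at most

$$\sum_{t\ge t_1}2^{L^a(t+1)-\Phi(t)}\le2^{-\Phi(t_1)/2}\sum_{t\ge t_1}2^{-t^2/4}\le2^{-\Phi(t_1)/2}.$$

So (4) holds as soon as $\Phi(t_1)\ge2N$.

For $\Phi(t)=2^{t^\gamma}$, the truncated algorithm takes $\mathrm{poly}(L,\log N)$ steps. For $\Phi(t)=t^C$ with an integer $C\ge\max(2,2/\delta)$, it takes $\mathrm{poly}(L)N^\delta$ steps, including the clock. These contradict the two parts of Theorem 1, which proves Theorem 2.

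For Corollary 1, the first visible bit of a perfect sample is unbiased for $\mu$. Given an unbiased estimator $G$ of $1/Z$, draw $(v,h)$ uniformly and independently of $G$. Then

$$G\cdot2^{m+n}v_1\exp(v^{\mathrm T}b+v^{\mathrm T}Wh+h^{\mathrm T}c)$$

is rational and unbiased for $\mu$. Both constructions increase the running time by at most a factor $\mathrm{poly}(L)$.

For Corollary 2, let $q$ be the probability that one run misses the deadline. Then $(1-q)^R\ge1/2$ implies $q\le1/R$. Taking $R=2^{t^C}$ gives tail exponent $t^C$. ∎

### A.8 Theorem 4

The second claim follows from the first by truncation, since the resulting bias is at most $\{\mathbb E(G^2)P(\mathsf T>L^at)\}^{1/2}$. Suppose therefore that an algorithm as in the first claim exists.

Call a language $\mathcal A$ *representable* if there is a deterministic polynomial-time arithmetic algorithm $F$ such that

$$\Big|\sum_\omega F(u,1^k,\omega)-\mathbf 1\{u\in\mathcal A\}\Big|\le2^{-k},$$

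where $\omega$ ranges over strings of a length polynomial in $|u|+k$.

**All representable languages lie in one level of $\mathsf{CH}$.** Allender et al. (2009) show that the sign and any specified bit of an integer given by a straight-line program are computable in $\mathsf{CH}$. Integer division has logtime-uniform constant-depth threshold circuits (Hesse et al., 2002). Applying these circuits to exponentially long integers puts the bits of a quotient of two such integers in $\mathsf{CH}$ as well.

Represent each register by straight-line programs for its numerator and denominator. One fixed oracle $\mathcal O\in\mathsf{CH}$ then suffices to simulate any $F$ and to compute its value modulo 2 within $2^{-|\omega|-3}$. With $k=3$, the sum of these approximations equals $\mathbf 1\{u\in\mathcal A\}$ modulo 2, up to an error of $1/4$. Hence $\mathcal A\in\mathsf P^{\#\mathsf P^{\mathcal O}}$.

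**All languages in $\mathsf{CH}$ are representable.** Languages in $\mathsf P$ are representable. It remains to show that if $\mathcal A$ is representable, then so is

$$\mathcal A'=\{u:\#\{z:(u,z)\in\mathcal A\}\ge\kappa(u)\},$$

where $|z|$ is polynomial in $|u|$ and $0\le\kappa(u)\le2^{|z|}$ is computable in polynomial time. Below, "poly" means polynomial in $|u|+k$.

Summing a representation of $\mathcal A$ over $z$ gives a number $g=\sum_{\omega\in\{0,1\}^l}F(\omega)$ within $1/4$ of the count. Here $l=\mathrm{poly}$, and $|F|\le2^{2^{\mathrm{poly}}}$ because $F$ uses polynomially many operations.

The number $(g-\kappa+1/2)/2^{|z|+1}$ has absolute value in $[2^{-|z|-3},1]$, and its sign decides $\mathcal A'$. Iterating $x\mapsto(3x-x^3)/2$ for $O(|z|+k)$ steps approximates that sign. This gives a real polynomial $P$, computable in poly operations, such that

$$0\le P(g)\le1,\qquad|P(g)-\mathbf 1\{u\in\mathcal A'\}|\le2^{-k-2}.$$

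Choose a power of two $K=2^{\mathrm{poly}}$ exceeding its degree. Let $R=2^{2^{\mathrm{poly}}}$, obtained by repeated squaring, and put $\zeta_j=R\exp(2\pi\mathrm ij/K)$. For $R>|g|$, expanding a geometric series gives

$$\frac{P(g)}{1-(g/R)^K}=\frac1K\sum_{j=0}^{K-1}\frac{P(\zeta_j)}{1-g/\zeta_j}=\frac1K\sum_{j=0}^{K-1}\frac{\operatorname{Re}\{P(\zeta_j)(1-g\zeta_j/R^2)\}}{D_j}, \tag{13}$$

where $D_j=|1-g/\zeta_j|^2$. The number $D_j-1$ is the average over $(\omega,\omega')$ of

$$\psi_j(\omega,\omega')=R^{-2}\{4^lF(\omega)F(\omega')-2^{l+1}F(\omega)\operatorname{Re}\zeta_j\}.$$

Take $R$ large enough that $|\psi_j|\le\alpha/16$ and that the left side of (13) is within $2^{-k-2}$ of $P(g)$. With latent variable $h=(\omega,\omega')$, define

$$w_j(1,h)=1+\alpha/2,\qquad w_j(0,h)=(1+\alpha/2)\{1+2\psi_j(h)\}.$$

These weights lie in $[1,1+\alpha]$ whenever $|\psi_j|\le\alpha/8$. The visible marginal is $\mu_j=1/(2D_j)$.

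The nodes $\zeta_j$ can be approximated within $2^{-2^{k'}}$ in $\mathrm{poly}(|u|+k+k')$ operations, using half-angle formulas, Newton's iteration for square roots, and repeated squaring. With these approximations, each $w_j$ is an arithmetic model of polynomial length. In (13), use the approximate nodes, and replace $1/D_j$ by twice the algorithm's mean output on $w_j$ with $N=2^{k'}$.

Near the exact values, the derivatives of each summand with respect to its node and to $\mu_j$ are bounded by $2^{2^{\mathrm{poly}}}$, independently of $k'$. A sufficiently large polynomial $k'$ therefore changes (13) by at most $2^{-k-2}$.

Finally, expand $g$ as a sum over $\omega$, and each mean output as a sum over coin records. The result is a sum over strings of polynomial length, with terms computable in poly arithmetic operations, that lies within $2^{-k}$ of $\mathbf 1\{u\in\mathcal A'\}$. Thus $\mathcal A'$ is representable.

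It follows that $\mathsf{CH}\subseteq\mathsf P^{\#\mathsf P^{\mathcal O}}$, so the hierarchy collapses to a finite level. ∎
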